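\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{nosep}
\usepackage{xspace}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\density}{\mathsf{Den}}
\newcommand{\DkS}{D$k$S\xspace}
\newcommand{\DVP}{DVP\xspace}

\title{Hardness for the Data Validation Problem without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Data Validation Problem (DVP), a budget $T$ is spent on removing redundant precedence constraints between $n$ tasks, and the precedence graph has to remain transitive. Tinguely and van der Heijden [arXiv 2026] proved that DVP is hard even when all probes succeed, all costs are $1$ and all rewards are $0$ or $1$. It is strongly NP-hard and W[1]-hard in $T$, and an $\alpha$-approximation for it gives a $(4+O(1/k))\alpha$-approximation for Densest $k$-Subgraph (D$k$S), using a budget proportional to the D$k$S optimum.

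We derive these results from one short lemma. We keep their graph but choose the budget so that the edges rewarded in any solution have at most $k$ endpoints. The reduction just outputs these endpoints, with no exchange argument, random sampling or derandomization. The factor also improves to $(1+\varepsilon)\alpha$ for every fixed $\varepsilon>0$. Together with the known hardness of D$k$S, this recovers both of their inapproximability bounds: there is no polynomial-time $2^{(\log n)^{1-\delta}}$-approximation for any $\delta>0$ under the Almost-Exponential Time Hypothesis, and no FPT $o(\sqrt T)$-approximation under the Strongish Planted Clique Hypothesis.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The precedence constraints of a scheduling instance are often recorded conservatively, so some of them exclude schedules that would work in practice. An expert can tell whether a given constraint is needed, but has time to examine only a few. Finnah, G\"onsch and Otto~\cite{FGO25} formalized the choice of these constraints as the \emph{Data Validation Problem (DVP)}, and Tinguely and van der Heijden~\cite{TH26} showed that it is hard both to solve and to approximate. In this paper, we give a simpler proof of their hardness theorems.

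An instance of \DVP consists of a \emph{budget} $T\in\mathbb N$ and a transitive directed acyclic graph (DAG) $G=(V,E)$ with $n$ vertices and $m$ edges. An edge $e$ carries a \emph{weight} $w_e\in\mathbb N_0$, a \emph{cost} $\tau_e\in\mathbb N_0$ and a \emph{success probability} $p_e$. A policy probes edges one at a time, each at most once, at a total cost of at most $T$. It may probe $e=(u,v)$ only if $e$ is the only directed $u$-$v$-path in the current graph. The probe succeeds with probability $p_e$, independently of the others, in which case $e$ is deleted and the policy earns $w_e$. The objective is to maximize the expected reward.

We call an instance a \emph{unit instance} if $\tau_e=p_e=1$ and $w_e\in\{0,1\}$ for all $e\in E$. Only such instances occur below. For them, a \emph{solution} is a sequence of at most $T$ permitted probes, and an \emph{$\alpha$-approximation algorithm} returns a solution that earns at least a $1/\alpha$ fraction of the optimal reward.

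\subsection{Our results}\label{sec:results}

We first reprove the hardness of solving \DVP exactly~\cite[Theorem~1]{TH26}.

\begin{theorem}\label{thm:clique}
On unit instances, \DVP is strongly NP-hard, and it is W[1]-hard with parameter $T$.
\end{theorem}

The main theorem is a reduction from Densest $k$-Subgraph (\DkS). It appears in~\cite[Theorem~2]{TH26} with the factor $4+O(1/k)$ in place of $1+\varepsilon$, so the case $\varepsilon=1$ already gives that statement. Its two consequences are conditional on the Almost-Exponential Time Hypothesis (Almost-ETH)~\cite{Man26} and the Strongish Planted Clique Hypothesis (SPCH)~\cite{MRS21}.%
\footnote{The Almost-ETH says that for no $\gamma>0$ can 3-SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$; see~\cite{MIT26} for its status. The SPCH says that for some $\gamma\in(0,1/2)$, no $N^{o(\log N)}$-time algorithm distinguishes, with error probability at most $1/3$ in each case, between $\mathcal G(N,1/2)$ and $\mathcal G(N,1/2)$ with a planted clique of size $\lceil N^\gamma\rceil$.}

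\begin{theorem}\label{thm:dks}
Fix $\varepsilon\in(0,1]$. An $\alpha$-approximation algorithm for unit instances of \DVP yields, with polynomial overhead, a $(1+\varepsilon)\alpha$-approximation algorithm for \DkS. The ratio $\alpha$ may be a function of $T$, $m$ and $n$. It is then evaluated at an instance of polynomial size with $T=\Theta(\opt/\varepsilon)$, where $\opt$ is the number of edges in a densest $k$-subgraph. Consequently, already on unit instances,
\begin{enumerate}[label=(\arabic*)]
\item\label{item:poly} under the Almost-ETH, \DVP cannot be approximated within $2^{(\log n)^{1-\delta}}$ in polynomial time, for any $\delta>0$;
\item\label{item:fpt} under the SPCH, \DVP cannot be approximated within $o(\sqrt T)$ in time $g(T)\cdot n^{O(1)}$, for any function $g$.
\end{enumerate}
\end{theorem}

We use the precedence graph of~\cite{TH26}, in which a vertex of the \DkS instance costs $D$ probes and an edge costs one. In that paper, the budget pays for $k$ vertices and for all edges of a densest $k$-subgraph. An approximate solution may divert the share of the edges and buy up to $2k$ vertices. It is therefore brought into a normal form by an exchange argument and rounded to $k$ vertices by random sampling, and the sampling is derandomized by conditional expectations. Theorem~\ref{thm:clique} has a separate proof there, by another exchange and a double count.

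We instead set the budget one probe short of the price of $k+1$ vertices. Every solution then describes a subgraph on at most $k$ vertices, and there is nothing to round. It remains to see that some solution can afford its edges, and it does so by giving up a few low-degree vertices of the optimum. This step takes place only in the analysis. For large $D$ no vertex is given up, which proves Theorem~\ref{thm:clique}, with a budget cubic in $k$ where that of~\cite{TH26} is quadratic.

\subsection{Related work}

The closest work is~\cite{TH26}, which contains the only earlier proof of these hardness results that we know. Besides the graph, we take from it the idea of making $D$ proportional to $\opt/k$, and we deduce \ref{item:poly} and \ref{item:fpt} from the same two results on \DkS~\cite{Man26,MRS21}. That paper also gives algorithms for \DVP, which we do not treat.

The ingredients of our argument are standard. Encoding a graph by its vertex-edge incidences is the classical route from Clique to Partially Ordered Knapsack~\cite{GJ79,JN83}. When only the vertices have a cost, this encoding preserves the value of \DkS exactly; see~\cite{PT26} for a recent example. Making some items so expensive that the budget caps their number is common in reductions, for instance for Multicut in DAGs~\cite{KPPW12}. Discarding low-degree vertices is the basis of the greedy algorithm for \DkS~\cite{AITT00}. We combine the last two ideas to keep the cap at $k$ even when the budget is only $O(\opt)$.

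\section{Hardness results}\label{sec:hardness}

An instance of \DkS is a simple undirected graph $H=(U,F)$ on $\ell$ vertices and an integer $k$, where we may assume $2\le k\le\ell$. For $S\subseteq U$, let $F[S]$ be the set of edges with both endpoints in $S$. The task is to find a set $S$ of $k$ vertices that maximizes $|F[S]|$, or equivalently the density $\density(S)\coloneqq |F[S]|/\binom k2$. We write $\opt$ for the maximum of $|F[S]|$. Logarithms are to base $2$.

For an integer $D\ge1$, the unit instance $G_D$ has three layers (see Figure~\ref{fig:graph}): a vertex $s_e$ for each $e\in F$, then $D$ \emph{copies} $t_u^1,\dots,t_u^D$ of each $u\in U$, and finally a single vertex $z$. Its edges are
\[
(s_e,t_u^i)\ \text{ for } u\in e\in F,\qquad
(t_u^i,z)\ \text{ for } u\in U,\qquad
r_e\coloneqq(s_e,z)\ \text{ for } e\in F,
\]
where $1\le i\le D$. Every path with two edges runs from some $s_e$ to $z$, so this DAG is transitive. The edges $r_e$ have weight $1$, all others have weight $0$, and the budget is
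\[
T\coloneqq(k+1)D-1.
\]
Let $\val(G_D)$ denote the optimal reward.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,
  v/.style={circle,draw,minimum size=7mm,inner sep=0pt,font=\small}]
\node[v,fill=orange!15] (s) at (0,2.8) {$s_e$};
\node[v,fill=blue!10] (a) at (-3,1.4) {$t_u^1$};
\node[v,fill=blue!10] (b) at (-1.2,1.4) {$t_u^2$};
\node[v,fill=blue!10] (c) at (1.2,1.4) {$t_v^1$};
\node[v,fill=blue!10] (d) at (3,1.4) {$t_v^2$};
\node[v,fill=gray!20] (z) at (0,0) {$z$};
\foreach \x in {a,b,c,d}{\draw[->] (s)--(\x); \draw[->] (\x)--(z);}
\draw[->,dashed,thick,red!70!black] (s)--node[right]{$r_e$}(z);
\end{tikzpicture}
\caption{The part of $G_2$ that belongs to an edge $e=\{u,v\}$ of $H$. All four solid paths must be cut before $r_e$ can be probed.}
\label{fig:graph}
\end{figure}

\begin{lemma}\label{lem:main}
For every $D\ge1$, the following hold.
\begin{enumerate}[label=(\alph*)]
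\item\label{item:sound} A solution of $G_D$ with reward $W$ gives, in polynomial time, $k$ vertices of $H$ that induce at least $W$ edges. In particular, $\val(G_D)\le\opt$.
\item\label{item:complete} $\val(G_D)\ge(1-2j/k)\cdot\opt$, where $j\coloneqq\lfloor\opt/D\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{item:sound} Let $S$ be the set of endpoints of the $W$ edges $e\in F$ for which $r_e$ is probed. Before $r_e$ is probed, every path $(s_e,t_u^i,z)$ with $u\in e$ must lose an edge. Hence every copy of every vertex of $S$ is incident to a probed edge. No edge joins two copies, so $D|S|\le T<(k+1)D$, that is, $|S|\le k$. We output $S$, padded arbitrarily to $k$ vertices.

\ref{item:complete} We may assume $j<k$, as the bound is trivial otherwise. The degrees in a densest $k$-subgraph sum to $2\,\opt$, so the $j$ smallest of them sum to at most $2j\cdot\opt/k$. Discarding these $j$ vertices leaves a set $S$ of $k-j$ vertices with
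\[
(1-2j/k)\cdot\opt\ \le\ |F[S]|\ \le\ \opt\ <\ (j+1)D.
\]
First probe $(t_u^i,z)$ for all $u\in S$ and all $i$, which is permitted because no other edge leaves $t_u^i$. These copies are now sinks, so we can probe $r_e$ for all $e\in F[S]$. The reward is $|F[S]|$, and the number of probes is $(k-j)D+|F[S]|<(k+1)D$, hence at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Take $D=k^2>\opt$. Then $j=0$, and Lemma~\ref{lem:main} gives $\val(G_D)=\opt$. Thus $H$ has a $k$-clique exactly when $\val(G_D)\ge\binom k2$. The instance is built in polynomial time, its numbers are polynomial in $\ell$, and $T$ depends only on $k$. The theorem follows because $k$-Clique is NP-hard~\cite{GJ79} and W[1]-hard with parameter $k$~\cite{DF95}.
\end{proof}

For the consequences \ref{item:poly} and \ref{item:fpt}, and only for these, we need the known lower bounds for \DkS.

\begin{proposition}\label{prop:dks}
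Consider algorithms that receive $k$ and an $\ell$-vertex graph promised to contain a $k$-clique, and return a set $S$ of $k$ vertices.
\begin{enumerate}[label=\roman*)]
\item\label{item:man} \cite[Theorem~1]{Man26}: Under the Almost-ETH, no polynomial-time algorithm guarantees $\density(S)>2^{-(\log\ell)^{1-\eta}}$, for any $\eta\in(0,1)$.
\item\label{item:mrs} \cite[Theorem~2]{MRS21}: Under the SPCH, no algorithm with running time $h(k)\cdot\ell^{O(1)}$ guarantees $\density(S)\ge1/f(k)$, for any function $h$ and any $f(k)=o(k)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:dks}]
Let $\mathcal A$ be an $\alpha$-approximation algorithm for unit instances.

\paragraph{The reduction.}
If $|F|\le k/2$, then $k$ vertices suffice to contain all edges, and we solve \DkS exactly. Otherwise $\opt\ge\lfloor k/2\rfloor\ge k/3$. We run $\mathcal A$ on $G_D$ for $D=1,\dots,\lceil2k/\varepsilon\rceil$ and return the densest of the sets given by Lemma~\ref{lem:main}\ref{item:sound}.

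Since $\opt\le k^2/2$, one of the values tried is $D=\lceil4\,\opt/(\varepsilon k)\rceil$. For this value $j\le\varepsilon k/4$, so Lemma~\ref{lem:main}\ref{item:complete} gives
\[
\val(G_D)\ \ge\ \Big(1-\frac\varepsilon2\Big)\opt\ \ge\ \frac{\opt}{1+\varepsilon}.
\]
The returned set therefore induces at least $\opt/((1+\varepsilon)\alpha)$ edges, with $\alpha$ evaluated at this instance. As $\opt\ge k/3$, its budget is $T=\Theta(kD)=\Theta(\opt/\varepsilon)$.

For the two consequences, let $H$ contain a $k$-clique and take $\varepsilon=1$. Then $\opt=\binom k2$, so the single value $D=2(k-1)$ suffices. One call to $\mathcal A$ gives a set $S$ of $k$ vertices with
\begin{equation}\label{eq:clique}
\density(S)\ge\frac1{2\alpha},\qquad\text{where}\quad T=2k^2-3\quad\text{and}\quad n=|F|+D\ell+1\le3\ell^2.
\end{equation}

\paragraph{Proof of \ref{item:poly}.}
It is enough to treat $\delta<1$. Suppose that $\mathcal A$ runs in polynomial time and $\alpha=2^{(\log n)^{1-\delta}}$. By~\eqref{eq:clique}, $\log(2\alpha)=O\big((\log\ell)^{1-\delta}\big)$, which is less than $(\log\ell)^{1-\delta/2}$ once $\ell$ exceeds a constant. Solving the smaller graphs by enumeration, we contradict part~\ref{item:man} of Proposition~\ref{prop:dks} with $\eta=\delta/2$.

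\paragraph{Proof of \ref{item:fpt}.}
Suppose that $\mathcal A$ runs in time $g(T)\cdot n^{O(1)}$ and $\alpha=\alpha(T)=o(\sqrt T)$. By~\eqref{eq:clique}, in time $g(2k^2-3)\cdot\ell^{O(1)}$ we reach density at least $1/f(k)$, where $f(k)\coloneqq2\cdot\alpha(2k^2-3)=o(k)$. This contradicts part~\ref{item:mrs} of Proposition~\ref{prop:dks}.
\end{proof}

\end{document}
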